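# Low Variance of Skew Divergence Estimators: A Short Proof with Sample Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational estimation of a divergence is stabilized by skewing, which mixes a fraction $\alpha$ of the first distribution into the second. The main theoretical guarantee of RényiCL, due to Lee and Shin, expresses this as a variance bound. Its proof passes through regularity theory for $f$-divergences, exponential concentration and a bias estimate. We give a short, self-contained proof that uses none of these. We write the empirical skew divergence in terms of sample counts and bound the effect of deleting one sample. The printed theorem has a sign slip, $\log^2(\alpha m)$ for $\log^2(m/\alpha)$, and we show by a counterexample that it must be corrected. We prove the corrected theorem with explicit constants and no assumptions on the distributions. A few more lines improve its sampling terms to $\log^2(e+1/\alpha)/m+1/(\alpha n)$, which is sharp for small $\alpha$, and give a bound for every Rényi order greater than one.

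## 1 Introduction

Contrastive learning trains a critic to distinguish $m$ positive samples from $n$ negative samples. The Donsker–Varadhan objective is a natural choice for this task, but its variance can be exponential in the divergence being estimated [2]. Lee and Shin [1] proposed to use a skew divergence instead. Their central guarantee [1, Theorem 4.3] bounds the variance of the skew objective whenever the critic nearly attains the empirical skew KL divergence.

In this paper, we derive that guarantee from one identity. If a point $x$ occurs $a_x$ times among the positives and $b_x$ times among the negatives, the empirical skew KL divergence equals

$$
\log\frac1\alpha-\frac1m\sum_x a_x\log\Big(1+\lambda\frac{b_x}{a_x}\Big),
\qquad \lambda=\frac{(1-\alpha)m}{\alpha n}.
$$

Each summand is nondecreasing in both counts, and its increments can be bounded by inspection. The Efron–Stein inequality, whose short proof we include, then bounds the variance.

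The same increments give a stronger result. The term $\log^2 n/(\alpha^2n)$ of [1] becomes $1/(\alpha n)$. Hence the contribution of the negatives vanishes as soon as $\alpha n\to\infty$, whereas the earlier bound requires $\alpha$ to be much larger than $n^{-1/2}$.

## 2 Related Works

The only earlier proof we know is that of Lee and Shin [1, Appendix A.3]. It takes from Liu et al. [3] three regularity conditions on a generator and its conjugate, six constants verifying them for skew KL, and a concentration theorem. That theorem in turn rests on a Lipschitz-type estimate and McDiarmid's inequality. Lee and Shin then add a bias estimate and integrate the tail bound. Ko et al. [4] reused this route for language model distillation. Our proof replaces the whole chain, including the parts cited from [3]. Separately, Ryu et al. [5] found a flaw in the proof of another result, [1, Theorem 4.2], which we do not use.

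Bounding the variance of a plug-in estimator by perturbing one sample is a classical idea. Antos and Kontoyiannis [6] and Jiao et al. [7] used it for entropy, and Moon et al. [8] for kernel estimators of divergences. We use the Efron–Stein inequality [9] in the deletion form found in [10, Chapter 3]. Our refinement also borrows the idea behind self-bounding functions [10, Section 3.3], which is to control a sum of increments by the function itself. Our contribution is to apply these tools to the count representation above, which needs no regularity theory and gives the right dependence on $\alpha$.

## 3 Preliminaries

### 3.1 Skew divergence and its variational estimator

Let $P,Q$ be distributions on a standard Borel space. Let $X_1,\dots,X_m\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent, with empirical distributions $P_m$ and $Q_n$. For $\alpha\in(0,1)$ and a bounded measurable critic $f$, define

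$$
\begin{aligned}
D&:=D_{\tt KL}\big(P_m\,\|\,\alpha P_m+(1-\alpha)Q_n\big)\in[0,\log(1/\alpha)],\\
\hat{\mathcal I}(f)&:=\mathbb E_{P_m}[f]-\log\big(\alpha\mathbb E_{P_m}[e^f]+(1-\alpha)\mathbb E_{Q_n}[e^f]\big).
\end{aligned}
$$

As in [1], we assume that a critic $\hat f$, which may depend on the samples, satisfies

$$
|\hat{\mathcal I}(\hat f)-D|<\varepsilon\quad\text{almost surely.}\tag{1}
$$

The hat on $\mathcal I$ is missing from this hypothesis in [1], but the proof there uses the unhatted symbol for the estimator whose variance is bounded.

Assuming also $P\ll Q$, $\chi^2:=\mathbb E_Q[(dP/dQ)^2]<\infty$ and $\alpha<1/8$, the theorem of Lee and Shin reads

$$
\operatorname{Var}[\hat{\mathcal I}(\hat f)]\le c_1\varepsilon+\frac{c_2(\alpha)}{\min\{n,m\}}+\frac{c_3\log^2(m/\alpha)}{m}+\frac{c_4\log^2(c_5n)}{\alpha^2n}.\tag{2}
$$

Here $c_2(\alpha)=\min\{1/\alpha,\ \chi^2/(1-\alpha)\}$, and the other constants do not depend on $n$, $m$, $\alpha$ or $D_{\tt KL}(P\|Q)$.

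**The sign slip.** We have made one correction in (2), since the printed statement has $\log^2(\alpha m)$ in the third term. In [1, Appendix A.3], this factor comes from $(\log m+\log(1/\alpha)-1+\alpha)^2$, so the intended expression is $\log^2(m/\alpha)$. Section 4.3 shows that the printed version is false in general.

### 3.2 Variance by deletion

**Lemma 3.1 (Efron–Stein [9, 10]).** *Let $Z,Z_1,\dots,Z_N$ be bounded functions of independent random variables $\xi_1,\dots,\xi_N$, where $Z_k$ does not depend on $\xi_k$. Then $\operatorname{Var}[Z]\le\sum_k\mathbb E[(Z-Z_k)^2]$.*

*Proof.* The maps $\Pi_k=\mathbb E[\,\cdot\mid\xi_1,\dots,\xi_k]-\mathbb E[\,\cdot\mid\xi_1,\dots,\xi_{k-1}]$ are mutually orthogonal projections in $L^2$, and $\sum_k\Pi_kZ=Z-\mathbb EZ$. Independence gives $\Pi_kZ_k=0$. Hence $\operatorname{Var}[Z]=\sum_k\|\Pi_k(Z-Z_k)\|_2^2\le\sum_k\|Z-Z_k\|_2^2$. ∎

## 4 Variance of Skew Divergence Estimation

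### 4.1 Skew estimators are stable under deletion

**Theorem 4.1.** *For any $P,Q$, any $m,n\ge1$ and any $\alpha\in(0,1)$, assumption (1) implies*

$$
\operatorname{Var}[\hat{\mathcal I}(\hat f)]\le4\varepsilon^2+\frac43\left(\frac{\log^2(m/\alpha)}{m}+\frac1{\alpha^2n}\right).
$$

The idea is that deleting a positive changes the sum in Section 1 by at most $\log(m/\alpha)$, and deleting a negative changes it by at most $\lambda$. Appendix A.1 contains the complete proof.

Theorem 4.1 gives (2) without its second term, with $c_1=4\max\{1,\varepsilon\}$, $c_3=c_4=4/3$ and $c_5=e$. In particular, all constants are absolute when $\varepsilon\le1$. For large $\varepsilon$, the quadratic dependence is unavoidable (Appendix A.3).

### 4.2 The same argument gives the sharp rate

Adding up the increments, rather than bounding each by its worst case, removes the logarithm of $m$ and one power of $\alpha$. Define

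$$
V:=\frac{\log^2(e+1/\alpha)}{m}+\frac1{\alpha n}.
$$

**Theorem 4.2.** *For any $P,Q$, any $m,n\ge1$ and any $\alpha\in(0,1)$, we have $\operatorname{Var}[D]\le V$. Under (1), we have $\operatorname{Var}[\hat{\mathcal I}(\hat f)]\le4\varepsilon^2+\frac43V$.*

We prove this in Appendix A.2. Appendix A.3 shows that for $\alpha<1/8$, each term of $V$ is attained up to an absolute constant as $n\to\infty$.

### 4.3 Validity of the printed bound

Although the printed bound is false in general, our theorems recover it when the distributions are far apart, when there are at most quadratically many negatives, and when the critic is fixed in advance.

**Proposition 4.1.** *Consider (2) under its stated hypotheses, with $\log^2(\alpha m)$ in place of $\log^2(m/\alpha)$.*

*(a) For every fixed choice of $c_1,c_3,c_4,c_5$, it fails in an example with $P=Q$.*

*(b) It holds with $c_1=C\max\{1,\varepsilon\}$ and absolute constants $C,c_3,c_4,c_5$ in each of the following cases: (i) $c_2(\alpha)=1/\alpha$; (ii) $n\le m^2$; (iii) $\hat f$ does not depend on the samples.*

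See Appendix A.4 for the proof.

### 4.4 Extension to skew Rényi divergence

For $\gamma>1$, the empirical skew Rényi divergence, normalized as in [1], is

$$
R:=\frac{\log S}{\gamma(\gamma-1)},\qquad
S:=\mathbb E_{P_m}\left[\left(\frac{dP_m}{d(\alpha P_m+(1-\alpha)Q_n)}\right)^{\gamma-1}\right]\ge1.
$$

Lee and Shin outline a variance bound for $\gamma=2$ [1, Appendix A.4]. Our argument covers every $\gamma>1$, as we show in Appendix A.5.

**Theorem 4.3.** *If an estimator $T$ satisfies $|T-R|\le\varepsilon$ almost surely, then*

$$
\operatorname{Var}[T]\le4\varepsilon^2+\frac{4V}{3\gamma^2\alpha^{2\gamma-2}}.
$$

## 5 Conclusion and Discussion

The variance guarantee for skew divergence follows from two elementary increment bounds for $a\log(1+\lambda b/a)$. The same function determines the sharp dependence on $\alpha$, and the argument carries over to Rényi divergence.

**Limitations and future works.** We keep the setting of [1], with independent samples and a critic close to the *empirical* divergence. If $P$ has no atoms, then $D=\log(1/\alpha)$ almost surely, even when $P=Q$. Thus these variance bounds do not imply closeness to the population divergence. Restricted critic classes and dependent in-batch negatives need a separate analysis. We also do not claim that the power of $\alpha$ in Theorem 4.3 is optimal.

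## A Proofs

### A.1 Proof of Theorem 4.1

Let $a_x$ and $b_x$ count the $X_i$ and the $Y_j$ equal to $x$. Set $\lambda=(1-\alpha)m/(\alpha n)$ and $h(a,b)=a\log(1+\lambda b/a)$, with $h(0,b)=0$. Then

$$
D=\sum_{x:\,a_x>0}\frac{a_x}{m}\log\frac{a_x/m}{\alpha a_x/m+(1-\alpha)b_x/n}
=\log\frac1\alpha-\frac Zm,\qquad Z:=\sum_xh(a_x,b_x).
$$

The function $h$ is nondecreasing in both arguments, since $(1+s/a)^a$ is nondecreasing in $a$ and in $s\ge0$. Also, $h(a,b)/a$ is nonincreasing in $a$, and $\partial h/\partial b\le\lambda$. Therefore, for $b\le n$,

$$
0\le h(a,b)-h(a-1,b)\le\frac{h(a,b)}a\le\log(1+\lambda n)\le\log\frac m\alpha\qquad(a\ge1),\tag{3}
$$

$$
0\le h(a,b)-h(a,b-1)\le\lambda\qquad(b\ge1).\tag{4}
$$

Let $Z_k$ be $Z$ recomputed without the $k$-th of the $m+n$ samples, keeping $\lambda$ fixed. A deletion lowers a single count by one, so Lemma 3.1 gives

$$
\operatorname{Var}[D]=\frac{\operatorname{Var}[Z]}{m^2}\le\frac{m\log^2(m/\alpha)+n\lambda^2}{m^2}\le\frac{\log^2(m/\alpha)}m+\frac1{\alpha^2n}.
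$$

Finally, (1) and the inequality $(s+t)^2\le4s^2+\frac43t^2$ give

$$
\operatorname{Var}[\hat{\mathcal I}(\hat f)]\le\mathbb E\big[(\hat{\mathcal I}(\hat f)-\mathbb ED)^2\big]\le4\varepsilon^2+\tfrac43\operatorname{Var}[D].\tag{5}
$$

This proves the theorem, and with it (2). ∎

### A.2 Proof of Theorem 4.2

The function $t\mapsto\log^2(e+t)$ is increasing and concave on $[0,\infty)$. By the bound $h(a,b)/a$ in (3) and Jensen's inequality with weights $a_x/m$, the positives contribute to $\sum_k(Z-Z_k)^2$ at most

$$
\sum_{x:\,a_x>0}a_x\log^2\Big(e+\lambda\frac{b_x}{a_x}\Big)\le m\log^2\Big(e+\frac{\lambda n}m\Big)\le m\log^2\Big(e+\frac1\alpha\Big).
$$

Since $h$ is concave in $b$ and $h(a,0)=0$, the increment in (4) is at most $h(a,b)/b$. Moreover $\log(1+t)\le\sqrt t$, because $s\mapsto\log(1+s^2)$ vanishes at zero and has derivative at most one. Thus $h(a,b)^2\le\lambda ab$, and the negatives contribute at most

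$$
\sum_{x:\,b_x>0}\frac{h(a_x,b_x)^2}{b_x}\le\lambda m\le\frac{m^2}{\alpha n}.
$$

Lemma 3.1 gives $\operatorname{Var}[D]\le V$, and (5) gives the second claim. ∎

### A.3 Sharpness

**The term in $m$.** Let $\alpha<1/8$ and $P=Q=\frac12\delta_0+\frac12\mathrm{Unif}[1,2]$. Put $p=P_m(\{0\})$. Almost surely, the two samples share no point other than $0$, and $Q_n(\{0\})\to\frac12$ as $n\to\infty$. Hence, for fixed $m$,

$$
D\longrightarrow(1-p)\log\frac1\alpha+p\log\frac pw\quad\text{almost surely},\qquad w=\alpha p+\frac{1-\alpha}2.
$$

As $w$ lies between $p$ and $\frac12$, we have $|p\log(p/w)|\le|p\log(2p)|\le2|p-\frac12|$. Also $\mathbb Ep=\frac12$ and $\operatorname{Var}[p]=1/(4m)$. Bounded convergence and the triangle inequality for standard deviations yield

$$
\lim_{n\to\infty}\operatorname{Var}[D]\ge\frac{(\log(1/\alpha)-2)^2}{4m}.\tag{6}
$$

Since $\log8>2$, this is at least an absolute constant times the first term of $V$.

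**The term in $n$.** Let $P=\delta_0$ and $Q=\alpha\delta_0+(1-\alpha)\delta_1$. Then $D=-\log(\alpha+(1-\alpha)q)$ with $nq\sim\mathrm{Bin}(n,\alpha)$. This is a smooth function of $q\in[0,1]$, so the delta method gives, for $\alpha<1/8$,

$$
\lim_{n\to\infty}n\operatorname{Var}[D]=\frac{(1-\alpha)^3}{\alpha(2-\alpha)^2}\ge\frac1{8\alpha}.
$$

**The term in $\varepsilon$.** Fix $\alpha$ and $m=n=1$. Let $P=Q$ be uniform on $\{0,1\}$, take $\hat f(x)=Mx$, and let $M\to\infty$. Then $\hat{\mathcal I}(\hat f)$ is $-M+O(1)$ when $(X_1,Y_1)=(0,1)$, and is $O(1)$ otherwise. So (1) holds with $\varepsilon=M+O(1)$, while the variance is $(\frac3{16}+o(1))M^2$.

### A.4 Proof of Proposition 4.1

**(a)** First, (1) can be met for any $\varepsilon>0$. Let $e^{\hat f}$ equal $dP_m/d(\alpha P_m+(1-\alpha)Q_n)$ at the positives and $\varepsilon$ elsewhere. Then $\mathbb E_{P_m}[\hat f]=D$, and the argument of the logarithm in $\hat{\mathcal I}(\hat f)$ lies in $[1,1+\varepsilon]$.

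Use this critic in the first example of Appendix A.3, with $m=100$, $\alpha=1/100$ and $\varepsilon=1/n$. Here $\chi^2=1$ and $\log(\alpha m)=0$. As $n\to\infty$, the printed bound therefore tends to $c_2(\alpha)/m=1/99$, whatever the constants. By (1) and (6), the variance tends to a limit of at least $(\log100-2)^2/400>0.016>1/99$.

**(b)(i)** The function $\log^2(e+u)/u$ is decreasing for $u>0$, since its numerator is concave and positive at zero. At $u=8$ it is less than $3/4$. Hence $\frac43\log^2(e+1/\alpha)\le1/\alpha=c_2(\alpha)$, and Theorem 4.2 gives the claim.

**(b)(ii)** For $\alpha<1/8$ we have $\log(e+1/\alpha)\le2\log(1/\alpha)$. By Theorem 4.2, it suffices to bound $\log^2(1/\alpha)/m$ by a multiple of the printed terms. If $m\ge\alpha^{-3/2}$, then $\log(1/\alpha)\le2\log(\alpha m)$. Otherwise $\alpha^2n\le\alpha^2m^2<\alpha^{1/2}m$, and so

$$
\frac{\log^2(1/\alpha)}m\le\frac4{\alpha^{1/2}m}\le\frac4{\alpha^2n}.
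$$

**(b)(iii)** If $\varepsilon\ge1$, then $\log(m/\alpha)=2\log m-\log(\alpha m)$ and $\log^2m\le m$ give

$$
\frac{\log^2(m/\alpha)}m\le8\varepsilon+\frac{2\log^2(\alpha m)}m,
$$

and Theorem 4.1 applies.

If $\varepsilon<1$, we claim that $P$ is a point mass. Otherwise there are disjoint sets $A,B$ of positive $P$-measure, and hence of positive $Q$-measure. After shrinking and relabeling them, we may assume that $\lfloor\hat f\rfloor$ is constant on each and is no larger on $A$ than on $B$. With positive probability, all positives fall in $A$ and all negatives fall in $B$. On this event $D=\log(1/\alpha)>2$, while Jensen's inequality gives

$$
\hat{\mathcal I}(\hat f)\le(1-\alpha)\big(\mathbb E_{P_m}[\hat f]-\mathbb E_{Q_n}[\hat f]\big)\le1.
$$

This contradicts (1). The positives are therefore deterministic, so only the negatives contribute in Lemma 3.1. Then (4) gives $\operatorname{Var}[D]\le1/(\alpha^2n)$, and (5) finishes the proof. ∎

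### A.5 Proof of Theorem 4.3

Let $\phi(t)=\int_0^t(1+s)^{-\gamma}\,ds$, and redefine $h(a,b)=a\phi(\lambda b/a)$ with $h(0,b)=0$. The function $\phi$ is concave and increasing, with $\phi(0)=0$. Consequently $h$ is nondecreasing in both arguments and concave in $b$, and $h/a$ is nonincreasing in $a$. Its two increments thus lie in $[0,h/a]$ and $[0,h/b]$, as before.

Since $\phi(t)\le\log(1+t)$, both estimates of Appendix A.2 still apply. They give $\operatorname{Var}[Z]\le m^2V$ for

$$
Z=\sum_xh(a_x,b_x)=\frac{m\,(1-\alpha^{\gamma-1}S)}{\gamma-1}.
$$

Because $S\ge1$ and the logarithm is $1$-Lipschitz on $[1,\infty)$,

$$
\operatorname{Var}[R]\le\frac{\operatorname{Var}[S]}{\gamma^2(\gamma-1)^2}\le\frac V{\gamma^2\alpha^{2\gamma-2}}.
$$

Applying (5) with $T$ and $R$ in place of $\hat{\mathcal I}(\hat f)$ and $D$ completes the proof. ∎
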